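# Tight Mistake Bounds for Online Multiple Kernel Similarity Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online Multiple Kernel Similarity (OMKS) learning fits a similarity function to a stream of triplets using $m$ kernels. Its mistake bound, due to Xia, Hoi, Jin and Zhao, pays the squared Hilbert–Schmidt norm $F^2$ of the target operator's offset from the identity. This paper replaces $F^2$ by $B^2\gamma(F^2/B^2)$, where $B$ bounds the max-norm of the target on the observed images and $\gamma(s)\le s$ is a log-determinant capacity of the kernel. The additional cost of $m$ kernels is $\ln m$ for a pairwise vote, $B\ln m$ for a learner that outputs a similarity function, and $B^2\ln m$ against all convex combinations. The algorithms are deterministic, parameter-free and polynomial-time, and their bounds have coefficient one on the hinge loss. For $d$-dimensional linear kernels, the complexity term is linear in $d$, where earlier second-order bounds are quadratic. Lower bounds for these kernels show that all three results are optimal among deterministic learners, up to constant factors.

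**Index Terms**—Similarity learning, multiple kernel learning, online learning, mistake bounds, max-norm

## 1 Introduction

Similarity functions for retrieval are often learned from triplets, each stating which of two images is closer to a query. Xia, Hoi, Jin and Zhao [1] proposed OMKS for this task. It learns one linear operator per kernel and weights the kernels by Hedge. Their main theorem bounds the number of mistakes in terms of the hinge loss $\Lambda$ and the norm $\|L-I\|_{HS}$ of the best operator $L$ for the best kernel.

That guarantee has three limitations. First, it treats an operator as an unstructured vector, so that even two classes of $d$ images can cost order $d^2$ mistakes. Second, its Hedge argument controls a pairwise vote, which need not be transitive, whereas retrieval requires a ranking. Third, it competes with one kernel at a time.

We address all three. Let $B$ bound the max-norm of the target, let $s=\|L-I\|_{HS}^2/B^2$, and let $\gamma$ be the capacity defined in Section 3. We prove bounds of the form
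$$M\le\Lambda+O\big(\sqrt{\Lambda K}+K\big)\tag{1}$$
on the number of mistakes $M$. When $\gamma(s)\ge1$, the values of $K$ are as follows.

| Learner | Comparator | $K$ |
|---|---|---|
| pairwise vote | best kernel | $B^2\gamma(s)+\ln m$ |
| similarity function | best kernel | $B^2\gamma(s)+B\ln m$ |
| either | best convex combination | $B^2\gamma(s)+B^2\ln m$ |

The contributions are:

- A second-order update whose complexity term $B^2\gamma(s)$ never exceeds $\|L-I\|_{HS}^2$, and is at most $B^2d\ln(1+s/d)$ for a kernel of rank $d$.
- Parameter-free multiple kernel algorithms that attain each row of the table.
- Matching lower bounds at every value of $\Lambda$. They show that the factor $B$ in the second row is necessary for every deterministic ranking rule, linear or not.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the algorithms and Section 5 analyzes them. Section 6 compares the bounds on examples, and Section 7 concludes.

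## 2 Related Work

The relevant literature falls into three groups.

### 2.1 Similarity and Metric Learning

OASIS [2] and OMKS [1] use first-order updates. The second-order Perceptron [3] can be applied to triplets, but it then works in dimension $d^2$. Factored AROMA [4] keeps one covariance matrix for queries and one for candidates, and its bound contains $d$ times a $d$-dimensional log-determinant. We borrow the determinant potential of [3] and the leverage-weighted covariance updates of [4], but avoid the extra factor $d$.

### 2.2 Online Matrix Prediction

Hazan, Kale and Shalev-Shwartz [5] predict matrices through a symmetric positive semidefinite embedding. Christiano [6] used a log-determinant regularizer to remove logarithmic factors in such problems. Our update draws on both ideas.

The closest bounds concern the prediction of binary matrix entries with side information. In our notation, under condition (b) of Section 3.2, Herbster, Pasteris and Tse [7] obtain $O(B^2s)$ mistakes times the logarithm of the number of items. Liu et al. [8] remove that logarithm when the kernel matrices are known in advance. Both use one fixed pair of kernels and tuned parameters. We replace $s$ by $\gamma(s)$, need no advance knowledge of the items or parameters, and handle many kernels.

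### 2.3 Multiple Kernel Learning

Group-norm algorithms [9], [10] compete with kernel combinations. Applied to triplets, they pay the square of a sum of Hilbert–Schmidt norms, multiplied by $\ln m$. The kernel selection bounds of [11], [12] are also expressed through the Hilbert norm of the comparator. None of these results uses the rank-one structure of triplets.

To aggregate kernels we use the Prod rule [13] with one rate per expert [14]. Our treatment of clipped scores adapts the constraint reduction of [15]. The gap between pairwise votes and rankings was studied in [16]. Our lower bounds use Condorcet cycles, the orthogonal moves of vector balancing games [17], and rounding in the style of Beck and Fiala [18].

## 3 Preliminaries

### 3.1 OMKS

Let $\kappa_1,\dots,\kappa_m$ be kernels on a set $\mathcal X$, normalized so that $\sup_p\kappa_i(p,p)=1$. For a kernel with Hilbert space $\mathcal H$ and feature map $\phi$, an operator $L$ defines the similarity $S_L(q,p)=\langle\phi(q),L\phi(p)\rangle$. Trial $t\le T$ presents a query $p_t$ and two candidates $p_t^+,p_t^-$. The margin and the total hinge loss of a function $f$ are
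$$\delta_t(f)=f(p_t,p_t^+)-f(p_t,p_t^-),\qquad\Lambda(f)=\sum_t\max\{0,1-\delta_t(f)\}.$$

We distinguish two kinds of learner. A *ranker* commits to a function $f_t:\mathcal X^2\to\mathbb R$ before the trial and errs if $\delta_t(f_t)\le0$. A *voter* sees the query and the unordered candidates, and errs unless it names $p_t^+$. Every ranker is a voter.

Theorem 2 of [1] states that
$$M\le\frac{2\ln(1/\beta)}{1-\beta}\min_{i,L}\frac{\|L-I\|_{HS}^2+2C\Lambda(S_L)}{\min(1/R_i,C)}+\frac{2\ln m}{1-\beta}.\tag{2}$$
Here $L$ acts on the $i$th space, $C>0$ and $\beta\in(0,1)$ are parameters, and $R_i\le4$ bounds the squared norms of the triplet features. We treat $R_i$ as a constant. The coefficient of $\Lambda$ in (2) is at least 4, and the tuning of $\beta$ in [1] introduces a term $\sqrt{T\ln m}$.

In [1], the mistakes of the weighted vote are identified with those of the combined similarity function. Section 5.2 shows that (2) can hold only for the vote.

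### 3.2 Capacity and Regular Operators

We write $xy^*$ for a rank-one operator, $\|\cdot\|$ for the operator norm, and $[x]_b=\max\{-b,\min\{b,x\}\}$. The *capacity* of a kernel is
$$\gamma(s)=\sup_\mu\ln\det\big(I+s\,\mathbb E_{p\sim\mu}\,\phi(p)\phi(p)^*\big),$$
where $\mu$ ranges over finitely supported distributions on $\mathcal X$. It is a horizon-free form of the information gain [19]. Point masses and the concavity of the logarithm give
$$\ln(1+s)\le\gamma(s)\le s,\qquad\gamma(xs)\le\max\{1,x\}\,\gamma(s).\tag{3}$$
If $\dim\mathcal H=d$, then $\gamma(s)\le d\ln(1+s/d)$.

**Definition 1.** Let $B\ge1$ and $s\ge0$. An operator $D$ is *$(B,s)$-regular* on a sequence if there are maps $u,u'$ into a Hilbert space such that, for every query $q$ and every candidate $p$ in the sequence,
$$S_D(q,p)=\langle u(q),u'(p)\rangle,\qquad\|u(q)\|^2\le B,\qquad\|u'(p)\|^2\le B,$$
and at least one of the following holds:

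- (a) $\|D\|_{HS}^2\le B^2s$;
- (b) $D=U^*U'$, $u=U\phi$ and $u'=U'\phi$, with $\|U\|_{HS}^2,\|U'\|_{HS}^2\le Bs$.

The displayed condition says that $S_D$ has max-norm at most $B$ on the observed images. Every comparator of (2) is covered: $D=L-I$ satisfies (a) with $B=\max\{1,\|D\|\}$ and $s=\|D\|_{HS}^2/B^2$, by taking $u=D^*\phi/\sqrt B$ and $u'=\sqrt B\phi$. The max-norm can be far smaller than $\|D\|$.

We adjoin a null image $o$ with $\phi(o)=0$ and $u'(o)=0$. This affects neither capacity nor regularity.

## 4 Second-Order Multiple Kernel Similarity

We first describe the update for one kernel and then aggregate copies of it.

### 4.1 A Single Kernel

In $\mathcal H\oplus\mathcal H$, put $x(q)=(\phi(q),0)$ and $z(p)=(0,\phi(p))$.

**Algorithm 1** (input: a kernel and $\lambda>0$)

1. Initialize $N=\lambda I$. The current score is always $\sigma(q,p)=\big[\,2\langle x(q),N^{-1}z(p)\rangle\,\big]_{1/4}$.
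2. To update on $(q,p^+,p^-)$, let $x=x(q)$ and $z_\pm=z(p^\pm)$, and form
$$Z=x(z_+-z_-)^*+(z_+-z_-)x^*,\qquad P=2xx^*+z_+z_+^*+z_-z_-^*.$$
3. Compute $r=\operatorname{tr}(N^{-1}P)$. Set $\omega=4r$ if $r\le1/4$, and $\omega=2$ otherwise.
4. Replace $N$ by $N'=N+\omega P-Z$.

The operator $N$ equals $\lambda I$ off the span of the observed features, and compressing a comparator to that span preserves regularity. In the analysis we may therefore take $\mathcal H$ to be finite-dimensional.

**Proposition 1.** *If $N\succ0$, then $N'\succ0$. The margin $\hat g=\sigma(q,p^+)-\sigma(q,p^-)$ before the update satisfies*
$$\ln(1+\hat g)+\ln\det N'-\ln\det N\ge\omega^2/24.$$

*Proof.* We have
$$P\pm Z=(x\pm z_+)(x\pm z_+)^*+(x\mp z_-)(x\mp z_-)^*\succeq0.$$
Let $\tilde P=N^{-1/2}PN^{-1/2}$ and $\tilde Z=N^{-1/2}ZN^{-1/2}$, and put $g=\operatorname{tr}\tilde Z$ and $Y=\omega\tilde P-\tilde Z$. Then $N'=N^{1/2}(I+Y)N^{1/2}$ and $|g|\le r$. Since $\operatorname{tr}\big((\tilde P+\tilde Z)(\tilde P-\tilde Z)\big)\ge0$, we also have $\|\tilde Z\|_{HS}\le\|\tilde P\|_{HS}\le r$. The two unclipped scores have absolute value at most $r$, and their difference is $g$.

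Suppose $r\le1/4$. No clipping occurs, so $\hat g=g$. Also $Y\succeq-I/4$, which gives $N'\succ0$, and $\|Y\|_{HS}\le2r$. Apply the inequality $\ln(1+y)\ge y-\frac23y^2$, valid for $y\ge-1/4$, to $g$ and to the eigenvalues of $Y$:
$$\ln(1+g)+\ln\det(I+Y)\ge\Big(g-\tfrac23r^2\Big)+\Big(4r^2-g-\tfrac83r^2\Big)=\tfrac23r^2=\frac{\omega^2}{24}.$$

Suppose $r>1/4$. Then $Y\succeq0$, so $N'\succ0$ and $\det(I+Y)\ge1+2r-g$. Clipping is monotone and 1-Lipschitz, so $\hat g$ lies between $0$ and $g$. If $g\ge0$, then $(1+\hat g)\det(I+Y)\ge1+r\ge5/4$. If $g<0$, put $y=\min\{r,1/2\}\in[1/4,1/2]$. Then $|\hat g|\le y$ and
$$(1+\hat g)\det(I+Y)\ge(1-|\hat g|)(1+2y+|\hat g|)\ge(1-y)(1+3y)\ge5/4.$$
Finally, $\ln(5/4)>1/6=\omega^2/24$. ∎

### 4.2 Multiple Kernels

The next two algorithms run in epochs with budgets $n=1,2,4,\dots$. Each epoch starts afresh and ends at its $n$th mistake. Updates occur only on mistakes. Within an epoch, define
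$$\lambda_j=20\sqrt n\,2^{-j},\qquad\beta(c,a)=\min\Big\{\frac1{2c},\sqrt{\frac a{cn}}\Big\}.$$

**Algorithm 2** (kernel selection, as a voter or as a ranker)

1. Create an expert $e=(i,j,k,l)$ for all integers $1\le i\le m$, $0\le j\le2n$ and $0\le k,l\le\log_2n$. It owns a copy $\sigma$ of Algorithm 1 with input $(\kappa_i,\lambda_j)$. Its similarity is
$$h_e=\kappa_i+[\eta\sigma]_b,\qquad b=2^l,\quad\eta=20b\sqrt{n/2^k}.$$
2. Initialize $w_e=2^{-j-k-l}/(8m)$. Let $c_e=1$ for the voter and $c_e=4b$ for the ranker. Fix $\beta_e=\beta(c_e,\ln(1/w_e))$ for the epoch.
3. At trial $t$, let $v_e$ be $\delta_t(h_e)$ clipped to $[-c_e,1]$. The voter follows the sign of $\sum_ew_e\beta_ev_e$, which is antisymmetric in the two candidates. The ranker uses $f_t=\sum_ew_e\beta_eh_e$.
4. On a mistake, multiply each $w_e$ by $1+\beta_ev_e$. Every expert with $\delta_t(h_e)<1$ updates its $\sigma$ on a *masked* triplet. In it, $p_t^+$ is replaced by $o$ if $\eta\sigma(p_t,p_t^+)>b$, and $p_t^-$ is replaced by $o$ if $\eta\sigma(p_t,p_t^-)<-b$.

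**Algorithm 3** (kernel combination, as a ranker)

1. For $1\le i\le m$ and $0\le j\le2n$, create an expert whose similarity $h_e$ is the score of Algorithm 1 with input $(\kappa_i,\lambda_j)$. Give it weight $w_e=2^{-j}/(4m)$.
2. For each $i$, add the fixed expert $h_e=\frac12\beta(1,\ln4m)\,\kappa_i$ with weight $1/(4m)$.
3. Use $f_t=\sum_ew_eh_e$. On a mistake, multiply each $w_e$ by $1+\delta_t(h_e)$ and update every copy of Algorithm 1.

**Remark.** The operator $N^{-1}-\lambda^{-1}I$ is supported on the span of at most $3n$ stored vectors. The Woodbury identity updates its coefficients in $O(n^2)$ operations, using only kernel values. A trial of either algorithm therefore takes $O(mn)$ kernel evaluations and $O(mn^3\ln^22n)$ arithmetic operations, where $n\le M+1$.

## 5 Theoretical Analysis

### 5.1 Upper Bounds

The first theorem shows that a regular operator can accumulate a large margin only if Algorithm 1 does so too.

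**Theorem 1.** *Let $H\ge\max\{1,\gamma(s)\}$. There is an integer $0\le j\le H/\ln2$, depending only on $s$ and $H$, with the following property. Update Algorithm 1 with $\lambda=\lambda_j$ on at most $n$ triplets. Let $\sigma_t$ be its score before update $t$, and let $\ell=\sum_t\ln(1+\delta_t(\sigma_t))$. Then every $(B,s)$-regular $D$ satisfies*
$$\sum_t\delta_t(S_D)\le20B\sqrt{n/H}\,(\ell+6H).$$

*Proof.* Replace $s$ by $\max\{s,H\}$. This preserves regularity, and by (3) we now have $\gamma(s)\le H\le s$. Take $j=\lfloor\log_2(s/\sqrt H)\rfloor$ and $\rho=20\sqrt{nH}$. Then
$$0\le j\ln2\le\ln s\le H,\qquad\rho\le\lambda s\le2\rho.$$

After the updates,
$$N=\begin{pmatrix}A_1&-G\\-G^*&A_2\end{pmatrix},\qquad G=\sum_t\phi(p_t)\big(\phi(p_t^+)-\phi(p_t^-)\big)^*,\qquad A_k=\lambda I+X_kX_k^*.$$
The columns of $X_1$ are $\sqrt{2\omega_t}\,\phi(p_t)$, and those of $X_2$ are $\sqrt{\omega_t}\,\phi(p_t^\pm)$. In both cases the squared coefficients sum to $\Omega=2\sum_t\omega_t$.

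Put $W=A_1^{-1/2}GA_2^{-1/2}$. Since $N\succ0$, we have $\|W\|<1$. Moreover,
$$\ln\det(N/\lambda)=\sum_{k=1}^2\ln\det(A_k/\lambda)+\ln\det(I-W^*W)\le2\gamma(\Omega/\lambda)-\|W\|_{HS}^2.$$
Let $x=\Omega/\rho$ and $y=\|W\|_{HS}/\sqrt H$. By (3), $\gamma(\Omega/\lambda)\le\gamma(xs)\le(1+x^2/4)H$. By Cauchy–Schwarz, $\sum_t\omega_t^2/24\ge\Omega^2/(96n)\ge4x^2H$. Summing Proposition 1 over the updates therefore gives
$$x^2+y^2\le\ell/H+2.\tag{4}$$

It remains to bound $\sum_t\delta_t(S_D)=\langle D,G\rangle_{HS}$. Let $F_k=[\sqrt\lambda I,\;X_k]$. Then $F_kF_k^*=A_k$, so $O_k=F_k^*A_k^{-1/2}$ is an isometry. The operator $W'=O_1WO_2^*$ has the same operator and Hilbert–Schmidt norms as $W$, and $G=F_1W'F_2^*$. Hence
$$\langle D,G\rangle_{HS}=\langle F_1^*DF_2,W'\rangle_{HS},\qquad F_1^*DF_2=\begin{pmatrix}\lambda D&\sqrt\lambda\,DX_2\\\sqrt\lambda\,X_1^*D&X_1^*DX_2\end{pmatrix}.$$
Recall that the trace norm is dual to the operator norm, and that the trace norm of a product is at most the product of the Hilbert–Schmidt norms.

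Under (a), the upper left block contributes at most $\lambda B\sqrt s\,\|W\|_{HS}\le2B\rho y$. Each off-diagonal block has trace norm at most $B\sqrt{\lambda s\Omega}\le B\rho\sqrt{2x}$. The last block factors through the weighted vectors $u(p_t)$ and $u'(p_t^\pm)$, so its trace norm is at most $B\Omega=B\rho x$.

Under (b), the whole matrix equals $(UF_1)^*(U'F_2)$. Its trace norm is at most $B(\lambda s+\Omega)\le B\rho(2+x)$.

Since $2\sqrt{2x}\le2+x$, both cases give
$$\langle D,G\rangle_{HS}\le2B\rho(1+x+y)\le B\rho(4+x^2+y^2).$$
Substituting (4) completes the proof. ∎

For the aggregation we need a form of the standard Prod estimate [13].

**Lemma 1.** *Let $c\ge1$, $a>0$ and $\beta=\beta(c,a)$. If at most $n$ numbers $v_t\in[-c,1]$ satisfy $\sum_t\ln(1+\beta v_t)\le a$, then $\sum_tv_t\le2\sqrt{cna}$.*

*Proof.* If $\beta=1/(2c)$, then $n\le4ca$, and so $\sum_tv_t\le n\le2\sqrt{cna}$. Otherwise we may assume $\sum_tv_t\ge0$. Summing $(1-v_t)(v_t+c)\ge0$ gives $\sum_tv_t^2\le cn$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we obtain $\sum_tv_t\le a/\beta+\beta cn=2\sqrt{cna}$. ∎

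If the last epoch containing a mistake has budget $2^k$, then $M\ge2^k$. The epochs that contain mistakes thus satisfy
$$\sum\sqrt n\le(2+\sqrt2)\sqrt M.\tag{5}$$

We can now state the improvement of (2). The constants have not been optimized.

**Theorem 2.** *Let $\epsilon=0$ for the voter and $\epsilon=1$ for the ranker of Algorithm 2. On every sequence, for every kernel $\kappa_i$ and every $L$ such that $L-I$ is $(B,s)$-regular,*
$$M\le\Lambda(S_L)+\sqrt M\Big(1220\,B\sqrt{\max\{1,\gamma_i(s)\}}+20\sqrt{B^\epsilon\ln8m}\Big).$$

*Proof.* Round $B$ and $\max\{1,\gamma_i(s)\}$ up to powers of two, $b=2^l$ and $H=2^k$. Then $D=L-I$ is $(b,s)$-regular. Let $c=1$ for the voter and $c=4b$ for the ranker. Fix an epoch, let $\mathcal E$ be its set of mistakes, and let $\Lambda_{\mathcal E}$ be the hinge loss of $S_L$ on $\mathcal E$. We claim that
$$|\mathcal E|\le\Lambda_{\mathcal E}+126\,b\sqrt{nH}+2\sqrt{cn\ln8m}.\tag{6}$$
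This is trivial if $b^2H\ge n$. Otherwise the expert $(i,j,k,l)$ exists, where $j$ is given by Theorem 1. Write $h_t$, $\sigma_t$ and $v_t$ for its quantities at trial $t$.

On a mistake, $\sum_ew_e\beta_ev_e\le0$. For the voter this is immediate. For the ranker it follows from $|\delta_t(h_e)|\le c_e$, which gives $v_e\le\delta_t(h_e)$. The weights are positive and their sum starts at most one, so no weight ever exceeds one. Lemma 1 therefore applies to our expert with
$$a=\ln8m+(j+k+l)\ln2\le\ln8m+2bH.$$
As $c\le4b$, it gives
$$\sum_{t\in\mathcal E}v_t\le2\sqrt{cn\ln8m}+6b\sqrt{nH}.\tag{7}$$

Let $\mathcal U\subseteq\mathcal E$ be the trials on which this expert updates, and let $\delta_t'$ denote margins on its masked triplets. For $|y|\le b$ and any real $x$,
$$y-[x]_b\le(y-x)\,\mathbf 1\{x\le b\}.$$
Apply this with $y=S_D$ and $x=\eta\sigma_t$ at $(p_t,p_t^+)$, and with their negatives at $(p_t,p_t^-)$. Adding the two inequalities gives
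$$\delta_t(S_L)-\delta_t(h_t)\le\delta_t'(S_D)-\eta\,\delta_t'(\sigma_t).$$
We have $v_t=1$ on $\mathcal E\setminus\mathcal U$ and $v_t\ge\delta_t(h_t)$ on $\mathcal U$. Apply Theorem 1 to the masked triplets, noting that $\eta=20b\sqrt{n/H}$ and $\ell\le\sum_{\mathcal U}\delta_t'(\sigma_t)$. This yields
$$\sum_{t\in\mathcal E}(1-v_t)\le\Lambda_{\mathcal E}+\eta(\ell+6H)-\eta\ell=\Lambda_{\mathcal E}+120\,b\sqrt{nH}.$$
Adding (7) proves (6). To finish, sum (6) over the epochs using (5), $b\le2B$ and $H\le2\max\{1,\gamma_i(s)\}$. ∎

The next theorem competes with the combinations that OMKS was designed to learn.

**Theorem 3.** *Let $f=\sum_i\theta_iS_{L_i}$, where $\theta_i\ge0$ and $L_i-I$ is $(B_i,s_i)$-regular for $\kappa_i$. On every sequence and for every such $f$, Algorithm 3 satisfies*
$$M\le\Lambda(f)+560\sqrt M\sum_i\theta_iB_i\sqrt{H_i},\qquad H_i=\max\{\gamma_i(s_i),\ln4m\}.$$

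*Proof.* Fix an epoch with mistake set $\mathcal E$. A mistake changes the total weight by $\delta_t(f_t)\le0$. Since $|\delta_t(h_e)|\le1/2$, all weights stay in $(0,1]$.

Put $D_i=L_i-I$. If $H_i<n$, Theorem 1 supplies an index $j\le2n$. The corresponding expert has $\ell\le\ln4m+j\ln2\le2H_i$, so
$$\sum_{t\in\mathcal E}\delta_t(S_{D_i})\le160B_i\sqrt{nH_i}.$$
If $H_i\ge n$, the same inequality follows from $|\delta_t(S_{D_i})|\le2B_i$. Lemma 1 with $v_t=\delta_t(\kappa_i)/2$ gives $\sum_{\mathcal E}\delta_t(\kappa_i)\le4\sqrt{n\ln4m}$. Therefore
$$\sum_{t\in\mathcal E}\delta_t(f)\le164\sqrt n\sum_i\theta_iB_i\sqrt{H_i}.$$
On each trial, the margin and the hinge loss of $f$ add up to at least one. Sum this over all mistakes and use (5). ∎

Both theorems give bounds of the form (1), because $M\le\Lambda+\sqrt{KM}$ implies $M\le\Lambda+\sqrt{K\Lambda}+K$.

### 5.2 Lower Bounds

Let an image consist of $m$ blocks, each a vector in the unit ball of $\mathbb R^d$, together with an integer tag that distinguishes copies. Let $\kappa_i$ be the inner product of the $i$th blocks. A *single-kernel comparator* is a function $S_L$ for which $L-I$ is $(B,s)$-regular. A *combined comparator* is a convex combination of such functions, one per kernel.

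**Theorem 4.** *Let $m\ge1$, $B\ge6$ and $\min\{d,s\}\ge B^2$, and let $\Lambda\ge0$ be an integer. Consider the sequences on which some comparator has hinge loss at most $\Lambda$. The optimal worst-case number of mistakes of a deterministic learner is*
$$\Lambda+\Theta\big(\sqrt{\Lambda K_\epsilon}+K_\epsilon\big),\qquad K_\epsilon=B^2d\ln(1+s/d)+B^\epsilon\ln m,$$
*with absolute constants. Here $\epsilon=0$ for voters against single-kernel comparators, $\epsilon=1$ for rankers against single-kernel comparators, and $\epsilon=2$ for either kind of learner against combined comparators.*

Theorems 2 and 3 give the upper bounds. The lower bounds use two devices.

The first is *padding*. A triplet of distinct images with zero features costs every comparator one unit of loss, and can be ordered so that the learner errs. Suppose an adversary forces $T$ mistakes while some comparator has loss at most $T-x\le\Lambda$. Appending such triplets then forces $\Lambda+\lfloor x\rfloor$ mistakes in total.

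The second is a system of planar balancing games. Let $\mathcal V=\{(\pm1,\pm1)/\sqrt2\}$. We say that a comparator class *has $Q$ cells* if there are triplets $\mathcal T_c(z)$, indexed by $1\le c\le Q$ and unit vectors $z\in\mathbb R^2$, with the following properties.

- The triplet $\mathcal T_c(z)$ may depend on earlier values $v_1,\dots,v_{c-1}\in\mathcal V$.
- For every $(v_1,\dots,v_Q)\in\mathcal V^Q$ and every $\alpha\in\{3/4,3/2\}$, some comparator that is regular on all these triplets has margin $\alpha\langle v_c+\xi_c,z\rangle$ on each $\mathcal T_c(z)$. Here $\|\xi_c\|\le1/3$, and $\xi_c$ does not depend on $z$.

**Lemma 2.** *Against a class with $Q\ge1$ cells, every deterministic voter can be forced to make $\Lambda+\Omega(\sqrt{\Lambda Q}+Q)$ mistakes.*

*Proof.* Visit the cells in order and spend $k$ trials in each. Order the candidates so that the learner errs; swapping them replaces $z$ by $-z$ in the margin. Choose the first $z$ of a cell from $\mathcal V$, and choose each later $z$ orthogonal to the signed sum $w$ of the cell's earlier directions. After $k$ trials, $\|w\|=\sqrt k$. Now choose $v_c\in\mathcal V$ to maximize $\langle v_c,w\rangle$, which is then at least $\sqrt{k/2}$.

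With $k=1$ and $\alpha=3/2$, we have $v_c=w$ and all margins are at least one. Padding gives $\Lambda+Q$ mistakes.

If $\Lambda\ge Q$, we may instead take $k=\lfloor\Lambda/Q\rfloor$ and $\alpha=3/4$. All margins are at most one, so the loss is at most
$$Qk-\tfrac34\Big(\tfrac1{\sqrt2}-\tfrac13\Big)Q\sqrt k\le Qk-\tfrac14Q\sqrt k.$$
Padding gives at least $\Lambda+\lfloor\sqrt{\Lambda Q/32}\rfloor$ mistakes. The better of the two strategies proves the lemma. ∎

*Proof of Theorem 4.* It suffices to treat the two terms of $K_\epsilon$ separately. Put $r=\lfloor B^2/36\rfloor\ge1$.

**The capacity term.** We use only the first block. Let
$$d'=\min\{d,\lfloor s\rfloor\}\ge36r,\qquad a=d'-4r,\qquad\nu=1+\lfloor\log_{16}(s/d')\rfloor.$$
In $\mathbb R^d$, choose a subspace $E=(\mathbb R^2)^r$, an isometric copy $JE$ of it, and unit vectors $e_1,\dots,e_a$, all mutually orthogonal. The cells are the triples $(l,j,k)$ with $1\le l\le\nu$, $1\le j\le a$ and $1\le k\le r$, in lexicographic order. Let $v_{lj}\in E$ collect the values of the cells $(l,j,\cdot)$, so that $\|v_{lj}\|=\sqrt r$.

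In cell $(l,j,k)$, the first candidate is $z$, placed in the $k$th plane of $E$, and the second is $0$. The query is
$$q_{lj}=\tfrac12\,4^{l-\nu}e_j-\frac{4^{-\nu}}{\sqrt r}\sum_{l'<l}4^{l-l'}Jv_{l'j},$$
whose norm is at most $1/2+1/3$. Define $A:\mathbb R^d\to E$ by
$$Ae_j=2\alpha\sum_{l=1}^\nu4^{\nu-l}v_{lj},\qquad AJ=\alpha4^\nu\sqrt r\,I_E,$$
and let $A$ vanish on the remaining directions. Then
$$Aq_{lj}=\alpha\sum_{l'\ge l}4^{l-l'}v_{l'j}.$$
Queries are orthogonal to candidates, so $L=I+A^*$ has the required margins, with $\|\xi_c\|\le\sum_{i\ge1}4^{-i}=1/3$. Furthermore,
$$\|Aq_{lj}\|\le2\sqrt r\le B,\qquad\|A\|_{HS}^2\le\alpha^216^\nu r(a+2r)\le36rs\le B^2s.$$
Let $U=A/\sqrt B$, and let $U'$ be $\sqrt B$ times the projection onto $E$. These factors show that $A^*$ is regular under both (a) and (b). The number of cells is $\nu ar=\Omega(B^2d\ln(1+s/d))$, and Lemma 2 applies.

For the second term we may assume $\ln m\ge B^2$. Otherwise $B^\epsilon\ln m\le B^4$, which is at most a constant times the first term.

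From now on, the query equals $e_1$ in every block, and each block of a candidate is a multiple of $e_2$. We call this multiple, which lies in $[-1,1]$, the *value* of the block. On such images the raw kernels contribute nothing, and $xe_1e_2^*$ is regular for $0\le x\le B$.

**The case $\epsilon=0$.** Let $Q=\lfloor\log_4m\rfloor$, and index $4^Q$ blocks by $\mathcal V^Q$. In $\mathcal T_c(z)$, give the first candidate the value $\langle v_c,z\rangle$ in block $(v_1,\dots,v_Q)$, and let the second candidate be zero. The operator $I+\alpha e_1e_2^*$ on the appropriate block shows that the class has $Q$ cells.

**The case $\epsilon=2$.** Let $a=\lfloor\log_2m\rfloor-2r=\Omega(\ln m)$. Index blocks by pairs $(h,\tau)\in\{\pm1\}^{2r}\times\{\pm1\}^a$, and let $h^{(k)}$ be the $k$th pair of coordinates of $h$. The cells are the pairs $(j,k)$ with $1\le j\le a$ and $1\le k\le r$. In cell $(j,k)$, the first candidate has value $\tau_j\langle h^{(k)},z\rangle/\sqrt2$ in block $(h,\tau)$, and the second candidate is zero.

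Given the cell values, put $y_j=\sqrt2\,(v_{j1},\dots,v_{jr})\in\{\pm1\}^{2r}$. Let $\theta$ be the law of $(h,\tau)$ when $h$ is uniform and $\tau_j=\operatorname{sign}\langle h,y_j\rangle$, with $\operatorname{sign}0=1$. By symmetry among the coordinates,
$$\mathbb E[\tau_jh]=\zeta y_j,\qquad\zeta=\frac{\mathbb E|h_1+\dots+h_{2r}|}{2r}\ge\frac1{\sqrt{6r}}.$$
The inequality follows from $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. Hence $\alpha/\zeta\le B$. Combine the operators $I+(\alpha/\zeta)e_1e_2^*$ with weights $\theta$. The resulting margin is $\alpha\langle v_{jk},z\rangle$, so the class has $ar=\Omega(B^2\ln m)$ cells.

**The case $\epsilon=1$.** Let $b=\lfloor B\rfloor$, and give every kernel the comparator $I+be_1e_2^*$.

Consider any $m\times b$ matrix $\Delta$ whose entries are at most one and whose rows sum to zero. Let the image $x_j$ have value $b^{-1}\sum_{j'\le j}\Delta_{ij'}\in[-1,1]$ in block $i$, for $0\le j\le b$, with $x_b=x_0$. The ranker's scores cannot increase strictly around this cycle, so it errs on some triplet $(q,x_j,x_{j-1})$. On that triplet, comparator $i$ has margin $\Delta_{ij}$ and loss $1-\Delta_{ij}$. Thus the adversary can force a mistake in every trial: it chooses $\Delta$, and the ranker determines the column.

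First we keep the loss at zero. While $g\ge b$ comparators have no loss, split them into $b$ parts of size at most $\lceil g/b\rceil\le2g/b$. In their rows, put $\Delta_{ij}=1-b$ if $i$ lies in part $j$, and $\Delta_{ij}=1$ otherwise. Set the other rows to zero. In each trial, a fraction at least $1-2/b\ge e^{-3/b}$ of these comparators keeps zero loss. This forces at least
$$(b/3)\ln(m/b)\tag{8}$$
mistakes, and padding adds $\Lambda$ more.

For the square-root term, let $a=\lfloor\log_{16}(m/(8b^2))\rfloor=\Omega(\ln m)$. By (8) we may assume $\Lambda\ge64ab$. Put $R=\sqrt{\Lambda b/(64a)}\ge b$. We play $a$ phases, each beginning with $g\ge8b^2$ surviving comparators; initially $g=m$.

Let $y_i$ be the margin that survivor $i$ has accumulated in the current phase, and call $i$ *active* if $|y_i|<R$. All other rows of $\Delta$ are zero. While there are $g'\ge g/2$ active rows, set $\Delta_{ij}=1-b\pi_{ij}$ on them, where $\pi$ is a vertex of the polytope
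$$\pi_{ij}\ge0,\qquad\sum_j\pi_{ij}=1\ \text{ for each }i,\qquad\sum_i\Delta_{ij}=\sum_iy_i\Delta_{ij}=0\ \text{ for each }j.$$
The polytope is nonempty because it contains $\pi\equiv1/b$. A vertex has at most $g'+2b$ nonzero entries, so all but at most $2b$ of its rows consist of zeros and a single one. Each column of $\pi$ sums to $g'/b$, and hence contains at least $g'/b-2b\ge g/(4b)$ ones.

Whichever column is played, $\sum_iy_i$ stays zero and $\sum_iy_i^2$ grows by at least $(b-1)^2g/(4b)\ge gb/16$. Since $|y_i|\le R+b\le2R$ throughout, the phase lasts at most $64R^2/b$ trials.

At its end, more than half of the survivors have $|y_i|\ge R$. The positive $y_i$ therefore sum to at least $gR/4$, so at least $g/16$ survivors have $y_i\ge R/8$. These pass to the next phase.

The $a$ phases take $T\le64aR^2/b=\Lambda$ trials, all of them mistakes. A final survivor has loss at most $T-aR/8$. Padding now forces $\Lambda+\lfloor\sqrt{\Lambda ab}/64\rfloor$ mistakes. ∎

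**Remark.** On the sequence behind (8), the bound (2) with $\beta=1/2$ and $C=1$ is $O(b^2)+4\ln m$. For $b>12$ and large $m$, this is smaller than (8). Hence no deterministic ranker satisfies (2), including the combined similarity function of OMKS. Theorem 2 with $\epsilon=1$ is the tight replacement.

## 6 Comparisons

The comparisons in this section are analytical.

### 6.1 Arbitrary Kernels

Under (a), with $s=\|D\|_{HS}^2/B^2$, inequality (3) gives $B^2\gamma(s)\le\|D\|_{HS}^2$. The voter of Theorem 2 therefore recovers (2) up to the constants in the complexity terms. It also lowers the coefficient of $\Lambda$ from at least four to one, with no dependence on $T$.

In Theorem 3, the same choice gives $B_i\sqrt{H_i}\le\|D_i\|_{HS}+B_i\sqrt{\ln4m}$. The logarithm thus multiplies only the max-norm, whereas in [9], [10] it multiplies the Hilbert–Schmidt norm.

### 6.2 Kernels of Small Capacity

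Take kernels of rank $d$, condition (b), $B=O(1)$ and $\Lambda=0$. The worst-case guarantees are as follows.

| Method | Order of the bound |
|---|---|
| OMKS vote [1] | $s^2+\ln m$ |
| Group-norm methods [9], [10] | $s^2\ln m$ |
| Second-order methods [3], [4], one kernel, $s\ge d$ | $d^2$, up to logarithms |
| Matrix completion [7], [8], one kernel, pair labels | $s$, up to logarithms |
| Theorems 2 and 3 | $d\ln(1+s/d)+\ln m$ |

At $s=d^2$, every earlier entry is at least of order $d^2$, and the new bound is $O(d\ln d+\ln m)$.

The gain extends to kernels of infinite rank. If all features lie within distance $\varepsilon$ of a $k$-dimensional subspace, Fischer's determinant inequality gives $\gamma(s)\le k\ln(1+s/k)+s\varepsilon^2$. Consider the kernel $\exp(-\|p-p'\|/\sigma)$ used in [1], on a bounded subset of $\mathbb R^a$. A net of $k$ points gives $\varepsilon^2=O(k^{-1/a})$, and hence $\gamma(s)=O(s^{a/(a+1)}\ln s)$ for $s\ge2$.

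### 6.3 A Separation from OMKS Itself

A better analysis of OMKS could not give these results. Let every kernel assign orthonormal features to $d$ images, which form two equal classes with labels $y_p=\pm1$. Pair each image with one from the other class. For each query, present one triplet for every pair that does not contain it.

The operator $D=yy^*$ is $(1,d)$-regular under (b), and $S_{I+D}$ has margin two on every triplet. Algorithm 3 therefore makes $O(d+\ln m)$ mistakes. The triplet features $\phi(p_t)(\phi(p_t^+)-\phi(p_t^-))^*$ are orthogonal to one another and to $I$. So OMKS has margin zero, and errs, on all $d(d/2-1)$ triplets.

## 7 Conclusions

The mistake bound of OMKS can be strengthened by exploiting the rank-one structure of triplets. The resulting complexity is the squared max-norm of the target times the capacity of the image kernel. Using $m$ kernels adds $\ln m$, $B\ln m$ or $B^2\ln m$, according to whether the task is voting, ranking or competing with combinations.

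We proved tightness for deterministic learners and linear kernels with $36\le B^2\le\min\{d,s\}$. Larger values of $B$, randomized learners and practical constants are left for future work.
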